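\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\eps{\varepsilon}
\def\F{{\cal F}}
\def\T{{\cal T}}
\def\E{{\mathrm E}}
\def\one{{\mathbf 1}}
\def\dd{{\rm d}_1(g,\F)}
\def\tO{\widetilde O}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{que}[thm]{Question}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{Density estimation with sublinearly many inner products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a set $\F$ of $n$ distributions, we want a member that is nearly the closest in $L_1$ to an unknown distribution. Mahalanabis and \v{S}tefankovi\v{c} attain the optimal approximation factor $3$ with $n-1$ inner products with the data, after preprocessing $\F$. Later algorithms avoid the preprocessing, but they too compute at least linearly many statistics of the data.

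We show that about $\sqrt n$ inner products of logarithmically many bits suffice, on every domain, if about $\sqrt n$ samples are available. Our estimator attains factor $3$ and additive error $\eps$ with $\tO(\sqrt n/\eps)$ inner products. For any fixed factor above $3$ it uses $\tO(\sqrt n+n/(s\eps^2))$ inner products on $s$ samples. If the estimate may lie outside $\F$, factor $2$ is attained with $\tO(\sqrt n/\eps^2)$ inner products.

We also prove that $\widetilde\Omega(\sqrt n)$ inner products are needed for any constant factor, even when they are taken with the unknown distribution itself. This determines the statistical query complexity of the problem, up to logarithmic factors, for every fixed factor above $3$.
\end{abstract}

\section{Introduction}

Our subject is the density estimation problem of Devroye and Lugosi~\cite{DG01}, also called hypothesis selection. Samples from an unknown distribution $g$ give an empirical distribution $h$, and from a known set $\F$ of $n$ distributions we must choose an $f$ with small $\|f-g\|_1$. Error bounds have two terms: a multiple of the distance from $g$ to $\F$, and a term measuring how well $h$ represents $g$. The multiple is called the approximation factor.

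The minimum distance estimate~\cite{Y85,DG01} has factor $3$. Mahalanabis and \v{S}tefankovi\v{c}~\cite{MS08} charged an estimator for the inner products it computes. They showed that, after preprocessing $\F$, factor $3$ can be had from $n-1$ inner products with $h$. When the sample size may not depend on the domain, $3$ is the best factor for estimates in $\F$~\cite{BKM19,AACS26}, and $2$ is the best for unrestricted estimates~\cite{CDSS14,BKM19}.

Much of the later work concerns running time without preprocessing. Following \cite{ABS24,AACS26}, both optimal factors were obtained in nearly linear time from an optimal number of samples~\cite{Z26,KST26,AACSSZ26}. These algorithms keep a score for each candidate. Inner products have also been counted, as statistical queries, in work on local privacy~\cite{GKK20,PAA24,KPRW25}, where the bounds are linear or larger. As far as we know, the bound $O(n)$ of~\cite{MS08} has not been improved on general domains, for any constant factor and any sample size.

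Our main contribution is to replace $n$ by $\sqrt n$ in this bound, and to show that one cannot go further. In the table, $d$ is the distance from $g$ to $\F$, $\gamma>0$ is any constant, and $\tau$ is the precision of the inner products.
\begin{center}\small
\begin{tabular}{l|l|l|l}
 & error & data & inner products\\ \hline
\cite{MS08} & $3d+\eps$ & $O(\eps^{-2}\log n)$ samples & $n-1$\\
Corollary~\ref{cor}(a) & $3d+\eps$ & $\tO(\sqrt n/\eps^3)$ samples & $\tO(\sqrt n/\eps)$\\
Corollary~\ref{cor}(b) & $(3+\gamma)d+\eps$ & $s$ samples & $\tO(\sqrt n+n/(s\eps^2))$\\
Corollary~\ref{cor}(c), Theorem~\ref{tlow} & $(3+\gamma)d+\eps$ & $h=g$ & $\widetilde\Theta(\sqrt n+n\tau^2/\eps^2)$\\
Theorem~\ref{timp} (outside $\F$) & $2d+\eps$ & $\tO(\sqrt n/\eps^4)$ samples & $\tO(\sqrt n/\eps^2)$
\end{tabular}
\end{center}
Unlike the estimator of~\cite{MS08}, ours takes more than the minimal number of samples, is randomized, and combines test-functions. Theorem~\ref{tneed} shows that a polynomial saving requires all three. The saving is in the number of inner products with the data. We do not improve the total running time of~\cite{Z26,KST26,AACSSZ26}.

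Section~\ref{sdef} fixes the model and Section~\ref{sprev} recalls the estimator of~\cite{MS08}. Section~\ref{sour} contains the new estimator and the main theorem. Section~\ref{simp} treats estimates outside $\F$, and Section~\ref{slow} gives the lower bounds.

\subsection{Definitions and Notation}\label{sdef}

Let $\F=\{f_1,\dots,f_n\}$, $n\ge2$, consist of distinct probability densities on a domain $\Omega$. We identify a density with its measure. For a signed measure $\mu$ we write $\mu\cdot T=\int T\,d\mu$, and $\|\mu\|_1$ for its total variation norm. Let $f^*\in\F$ be closest to $g$, and put $\dd=\|f^*-g\|_1$. For $S\subseteq\F$, $\diam S$ is the $L_1$-diameter of $S$.

The \emph{test-functions} $T_{ij}=\sgn(f_i-f_j)$ satisfy $(f_i-f_j)\cdot T_{ij}=\|f_i-f_j\|_1$. They form the set $\T_\F$. For any finite set $\T$ of functions $\Omega\to[-1,1]$, let
$$\Delta(\T)=\max_{T\in\T}|(g-h)\cdot T|.$$
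If $h$ comes from $s$ independent samples, Hoeffding's inequality gives, with probability at least $1-\delta$,
\begin{equation}\label{ehoef}
\Delta(\T)\le\sqrt{2\ln(2|\T|/\delta)/s}.
\end{equation}

An algorithm knows $\F$, and sees $h$ only through \emph{inner products of precision $\tau$}. It names a function $T:\Omega\to[-1,1]$, the \emph{query}, and receives a number within $\tau$ of $h\cdot T$. The errors are arbitrary, except that they cannot depend on future coin tosses. The cost is the number of queries. For $h=g$ this is the statistical query model of Kearns~\cite{K98}.

Once arbitrary queries are allowed, precision has to be limited, since one exact answer could encode the whole sample. Our algorithms need $O(\log(n/\eps))$ bits per answer. On a small domain one could also read the sample bit by bit. Like the bound of~\cite{MS08}, ours do not depend on $\Omega$.

The notation $\tO,\widetilde\Omega,\widetilde\Theta$ hides powers of the logarithms of $n$ and of the reciprocals of the accuracy, precision and confidence parameters.

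\subsection{Previous Estimates}\label{sprev}

Let $S\subseteq\F$ and let $p$ be a signed measure. An \emph{elimination step on $S$ using $p$} takes a farthest pair $f_i,f_j\in S$, with ties broken by a fixed rule. It removes $f_i$ if $(f_i-p)\cdot T_{ij}\ge\frac12\|f_i-f_j\|_1$, and removes $f_j$ otherwise. Since $(f_i-p)\cdot T_{ij}+(f_j-p)\cdot T_{ji}=\|f_i-f_j\|_1$, the removed member $f$ and its opponent $f'$ satisfy
\begin{equation}\label{estep}
(f-p)\cdot\sgn(f-f')\ge\tfrac12\diam S,
\end{equation}
where $S$ is the set before the step.

\begin{center}
\fbox{\begin{minipage}{12cm}
{\bf Algorithm 1} - {\sc Efficient minimum loss-weight estimate}~\cite{MS08}.\\
Starting from $\F$, perform $n-1$ elimination steps using $h$. Output the survivor.
\end{minipage}}
\end{center}

\begin{thm}[\cite{MS08}, Section 2.2, for $\tau=0$]\label{told}
Algorithm 1 uses $n-1$ inner products. If they have precision $\tau$, its output $f$ satisfies
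$$\|f-g\|_1\le3\,\dd+2\Delta(\T_\F)+2\tau.$$
\end{thm}

Indeed, if $f^*$ is removed from a set $S$, then \eqref{estep} holds up to $\tau$, and so $\|f-f^*\|_1\le\diam S\le2(\dd+\Delta(\T_\F)+\tau)$.

\section{Our estimator}\label{sour}

\subsection{Speculative elimination}

We perform $k$ elimination steps using a known surrogate $p$ in place of $h$, which takes no queries. We then check all $k$ steps together, by comparing $h$ and $p$ on random signed sums of the test-functions involved. If they agree, we keep the steps. If not, we undo the steps and improve $p$.

Solving a problem on a surrogate that is corrected by multiplicative weights is an idea of Hardt and Rothblum~\cite{HR10} and Feldman~\cite{F17}, and the use of random signs is as in~\cite{AMS99}. For an arbitrary $h$, the usual bound on the number of corrections grows with $\log|\Omega|$. To avoid this we permanently discard any point of $\Omega$ whose accumulated correction becomes large, in the spirit of filtering in robust statistics~\cite{DKK16}. The discarded set may carry much of $h$, but the remaining candidates almost coincide on it. We also restart the surrogate whenever the diameter halves, which keeps the dependence on $\eps$ logarithmic.

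Fix $k\in\{1,\dots,n\}$ and $\gamma,\eps,\delta\in(0,1/2]$. Let $L=\ln(n/(\gamma\eps\delta))$ and
\begin{align*}
B&=\sqrt{2k\ln(480k/\eps)}, & \Lambda&=1+2\ln(48n/\gamma),\\
U&=\lceil16(\Lambda+1)(144B/\gamma)^2\rceil, & P&=\lceil\log_2(2/\eps)\rceil,\\
N&=\lceil n/k\rceil+P(U+2), & r&=\lceil4\ln(N/\delta)\rceil.
\end{align*}
Write $\clip(y)$ for the point of $[-1,1]$ nearest to $y$.

\begin{center}
\fbox{\begin{minipage}{12cm}
{\bf Algorithm 2} - {\sc Speculative elimination estimate}.\\
Set $S=\F$. While $\diam S>\eps$, run a phase. Output the first member of $S$.

\medskip
{\bf Phase.} Let $D=\diam S$, let $c$ be the first member of $S$, and let $\nu$ be the probability density proportional to $\sum_{f\in S}|f-c|$. Put
$$\alpha=\gamma D/24+\eps/3,\qquad\beta=\alpha/(6B),\qquad\theta=\beta/(4D).$$
Let $z$ be the zero function on $\Omega$. While $\diam S>D/2$, run a round.

\medskip
{\bf Round.}
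\begin{enumerate}
\item Let $K=\{x\,;\,|z(x)|<\Lambda\}$ and
$\displaystyle p=c+4D\,\frac{\one_K\,\nu\sinh z}{\nu\cdot\cosh z}.$
\item On a copy $S'$ of $S$, perform elimination steps using $p$ until $k$ steps are done or $\diam S'\le D/2$. Let $T_1,\dots,T_m$ be the test-functions used.
\item Repeat $r$ times: draw independent uniform signs $\sigma_1,\dots,\sigma_m$, query $\psi=\one_K\clip(\sum_t\sigma_tT_t/B)$, and let $y$ be the answer minus $p\cdot\psi$.
\item If $|y|\le2\beta$ in all $r$ trials, \emph{accept}: $S\leftarrow S'$.\\
Otherwise take the first trial with $|y|>2\beta$ and \emph{update}: $z\leftarrow z+\theta\sgn(y)\psi$. If this is update number $U+1$ of the phase, \emph{abort} and output the first member of $S$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{thm}\label{tmain}
Algorithm 2 uses
$$O\big(nL/k+kL^4/\gamma^2\big)$$
inner products. There is a set $\T\supseteq\T_\F$ of functions $\Omega\to[-1,1]$ with $\ln|\T|=O(kL^4/\gamma^2)$, determined by $\F$, the parameters and the random signs, for which the following holds. For all distributions $g,h$ and any precision $\tau\le\eps/(18B)$, with probability at least $1-\delta$ the output $f\in\F$ satisfies
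\begin{equation}\label{emain}
\|f-g\|_1\le(3+\gamma)\,\dd+(2+\gamma)\Delta(\T)+\eps.
\end{equation}
\end{thm}

As in Theorem~\ref{told}, nothing is assumed about how $h$ arises from $g$. We first record what the theorem gives for particular $k$.

\begin{cor}\label{cor}
The following can be achieved by an estimate in $\F$, with probability at least $1-\delta$. In (a) and (b) the samples are independent and precision $\widetilde\Theta(\eps/n^{1/4})$ suffices. In (b) and (c), $\gamma>0$ is any constant.
\begin{itemize}
\item[(a)] Error $3\,\dd+\eps$, from $\tO(\sqrt n/\eps)$ inner products and $\tO(\sqrt n/\eps^3)$ samples.
\item[(b)] Error $(3+\gamma)\dd+\eps$, from $\tO(\sqrt n+n/(s\eps^2))$ inner products and $s$ samples, whenever $s$ exceeds a large constant times $\eps^{-2}\ln(n/\delta)$.
\item[(c)] Error $(3+\gamma)\dd+\eps$, from $\tO(\sqrt n+n\tau^2/\eps^2)$ inner products of any precision $\tau\le\eps/2$, if $h=g$.
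\end{itemize}
\end{cor}

\begin{proof}
We may rescale $\eps$ and $\delta$ by constants. The set $\T$ is independent of the samples, so by \eqref{ehoef}, $O(kL^4/(\gamma\eps)^2)$ samples give $\Delta(\T)\le\eps$. If $h=g$ then $\Delta(\T)=0$. For (a) take $\gamma=\eps$ and $k=\lfloor\eps\sqrt n\rfloor$, and use $\dd\le2$. For (b) take $k=\lfloor\min\{\sqrt n,c_0s\eps^2/L^4\}\rfloor$, and for (c) take $k=\lfloor\min\{\sqrt n,c_0\eps^2/(\tau^2L)\}\rfloor$, with a small constant $c_0>0$. Whenever this gives $k=0$, Theorem~\ref{told} already meets the claimed bound.
\end{proof}

\subsection{Analysis}

In every phase $\eps<D\le2$, so $\theta\le1$. An update changes $z$ only on $K$. Hence $|z|\le\Lambda+1$, and $K$ can only shrink during a phase.

The diameter at least halves in each completed phase, so there are at most $P$ phases and at most $V=P(U+1)$ updates. An accepted round removes $k$ candidates unless it ends its phase. There are therefore at most $N$ rounds and $rN$ queries. Since $U=O(kL^2/\gamma^2)$ and $P,r=O(L)$, this is the count in Theorem~\ref{tmain}.

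To define $\T$, fix the signs for all $N$ rounds. The \emph{outcome} of a round is either ``accept'' or the index of the updating trial together with $\sgn(y)$. The state of the algorithm depends on $h$ only through the sequence of outcomes so far. Such a sequence is specified by its length and by the positions and outcomes of at most $V$ updates, so there are at most $(N+1)(2rN+1)^V$ sequences. Let $\T$ consist of $\T_\F$ and of the functions
$$z/(\Lambda+1)\qquad\mbox{and}\qquad\one_KT_{ij}\quad(1\le i,j\le n)$$
for all states reached by these sequences. Then $\ln|\T|=O(VL)=O(kL^4/\gamma^2)$. With $R=\dd+\Delta(\T)$ we have
\begin{equation}\label{eR}
|(f^*-h)\cdot T|\le R\qquad\mbox{for all }T\in\T.
\end{equation}

\begin{lem}\label{lcheck}
With probability at least $1-\delta$, every accepted round satisfies $|(h-p)\cdot(\one_KT_t)|\le\alpha$ for $t=1,\dots,m$.
\end{lem}

\begin{proof}
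Condition on the run up to step 3 of a round, and suppose that the inequality fails for some $t$. Consider one trial and let $Y=\one_K\sum_j\sigma_jT_j$. Whatever the other signs are, one of the two values of $\sigma_t$ gives $|(h-p)\cdot Y|>\alpha$. So this happens with probability at least $1/2$.

For each $x$, Hoeffding's inequality gives $\Pr[|Y(x)|>B]\le2e^{-B^2/(2k)}=\eps/(240k)$. Thus $\E|Y(x)-B\psi(x)|\le\eps/240$. Since $\|h-p\|_1\le2+4D\le10$,
$$\E\,|(h-p)\cdot(Y-B\psi)|\le\eps/24\le\alpha/8.$$
By Markov's inequality, $|(h-p)\cdot(Y-B\psi)|\le\alpha/2$ with probability at least $3/4$. Hence, with probability at least $1/4$, we have $|(h-p)\cdot\psi|>\alpha/(2B)=3\beta$. As $\tau\le\beta$, this forces $|y|>2\beta$. The round is therefore accepted with probability at most $(3/4)^r\le\delta/N$. Now sum over the rounds.
\end{proof}

The next lemma bounds the number of updates and the effect of discarding points by means of a single potential.

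\begin{lem}\label{lpot}
Suppose that a phase starts with $f^*\in S$ and $D\ge R$. Then it has at most $U$ updates, and throughout the phase
\begin{equation}\label{efilter}
\int_{\Omega\setminus K}|f^*-c|\le\gamma D/24.
\end{equation}
\end{lem}

\begin{proof}
Let
$$\Phi(z)=(h-c)\cdot z-4D\ln(\nu\cdot\cosh z),$$
so that $\Phi(0)=0$. Consider an update, and put $\phi=\sgn(y)\psi$. Then $(h-p)\cdot\phi\ge2\beta-\tau\ge\beta$. Draw $(x,\xi)\in\Omega\times\{-1,1\}$ with density proportional to $\nu(x)e^{\xi z(x)}$, and let $W=\xi\phi(x)\in[-1,1]$. Since $\phi$ vanishes outside $K$, we have $4D\,\E W=(p-c)\cdot\phi$. Hoeffding's lemma gives
$$\frac{\nu\cdot\cosh(z+\theta\phi)}{\nu\cdot\cosh z}=\E e^{\theta W}\le\exp(\theta\,\E W+\theta^2/2).$$
Consequently
\begin{equation}\label{egain}
\Phi(z+\theta\phi)-\Phi(z)\ge\theta\,(h-p)\cdot\phi-2D\theta^2\ge\beta^2/(8D).
\end{equation}
On the other hand, \eqref{eR} and $\|f^*-c\|_1\le D$ show that at all times
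\begin{equation}\label{ecap}
(h-c)\cdot z=(h-f^*)\cdot z+(f^*-c)\cdot z\le(\Lambda+1)(R+D)\le2D(\Lambda+1).
\end{equation}
As $\cosh z\ge1$, this also bounds $\Phi(z)$. By \eqref{egain} there are at most $16(\Lambda+1)D^2/\beta^2$ updates. This is at most $U$, because $\beta\ge\gamma D/(144B)$.

By \eqref{egain} we also have $\Phi(z)\ge0$, so \eqref{ecap} gives $\nu\cdot\cosh z\le e^{(\Lambda+1)/2}$. Outside $K$ we have $\cosh z\ge e^\Lambda/2$. Hence
$$\nu(\Omega\setminus K)\le2e^{(1-\Lambda)/2}=\gamma/(24n).$$
Finally, the normalizing constant of $\nu$ is at most $nD$, so $|f^*-c|\le nD\nu$ pointwise. This proves \eqref{efilter}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tmain}]
Only \eqref{emain} remains. Assume the event of Lemma~\ref{lcheck}. By the triangle inequality it is enough to show
\begin{equation}\label{egoal}
\|f-f^*\|_1\le(2+\gamma)R+\eps.
\end{equation}
If some phase starts with $f^*\in S$ and $D<R$, then \eqref{egoal} holds because $f$ also belongs to that $S$. So assume that Lemma~\ref{lpot} applies to every phase that starts with $f^*\in S$. If $f^*$ is never removed, then the algorithm does not abort, and $\|f-f^*\|_1\le\eps$.

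Otherwise $f^*$ is removed by an elimination step of an accepted round. Let $D'$ be the diameter of $S'$ just before this step. Then $D'>D/2$ and $\|f-f^*\|_1\le D'$. Let $f'$ be the opponent of $f^*$ and let $T=\sgn(f^*-f')$, which is one of $\pm T_1,\dots,\pm T_m$. Since $p=c$ outside $K$, inequality \eqref{estep} reads
$$D'/2\le(f^*-h)\cdot(\one_KT)+(h-p)\cdot(\one_KT)+(f^*-c)\cdot(\one_{\Omega\setminus K}T).$$
Bounding the three terms by \eqref{eR}, Lemma~\ref{lcheck} and \eqref{efilter}, we get
$$D'/2\le R+\gamma D/12+\eps/3\le R+\gamma D'/6+\eps/3.$$
So $D'\le(2R+2\eps/3)/(1-\gamma/3)\le(2+\gamma)R+\eps$, which gives \eqref{egoal}.
\end{proof}

\begin{rem}
Besides the queries and the pairwise distances in $\F$, a run uses $O((k+r)N)=\tO(n+k^2/\gamma^2)$ integrals of known functions, such as $p\cdot T_{ij}$. They can be computed as needed. They can also be moved into the preprocessing, by storing the decision tree for the chosen signs, which has $\exp(O(kL^4/\gamma^2))$ nodes. After that, the queries are the only inner products computed.
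\end{rem}

\section{Estimates outside the class}\label{simp}

The same checking procedure gives factor $2$ when any distribution may be output. We apply it to a multiplicative weights iteration on pointwise weighted quantiles. That approach to factor $2$ is due to~\cite{KST26,AACSSZ26}; see also~\cite{Z26}. What is new here is the number of inner products.

Let $w_1,\dots,w_n$ be positive weights with sum $1$. We need a density $q$, functions $\phi_i:\Omega\to[-1,1]$ and a constant $\lambda\in[-1,1]$ such that
\begin{equation}\label{equant}
(f_i-q)\cdot\phi_i=\|f_i-q\|_1\quad\mbox{for all }i,\qquad\sum_iw_i\phi_i\equiv\lambda.
\end{equation}
To find them, let $t_1<t_2<\dots$ be the positive subset sums of the weights. Let $q_j(x)$ be the least $y$ for which $\{i\,;\,f_i(x)\le y\}$ has weight at least $t_j$. The $q_j$ increase from $\min_if_i$ to $\max_if_i$, so for some $j$ a convex combination $q$ of $q_j$ and $q_{j+1}$ has mass $1$. At each $x$, the indices with $f_i<q$ have weight at most $t_j$, and those with $f_i\le q$ have weight at least $t_j$. Put $\phi_i=\sgn(f_i-q)$ where $f_i\ne q$, and give the tied indices a common value in $[-1,1]$ that makes $\sum_iw_i\phi_i=1-2t_j$.

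We also use the standard regret bound for multiplicative weights~\cite{AHK12}. For any sequence of $I\ge\ln n$ gain vectors $a\in[-10,10]^n$, the rule chooses positive weights $w$ from the earlier gains so that, for each $i$, the average of $a_i$ exceeds the average of $\sum_jw_ja_j$ by at most $O(\sqrt{\ln n/I})$.

Take $\gamma=\eps$, $k=\lceil\sqrt n\rceil$, $I=\lceil\eps^{-2}\ln n\rceil$ and $N=I\lceil n/k\rceil+U+1$. Define $B,\Lambda,U,r$ by the same formulas as before.

\begin{center}
\fbox{\begin{minipage}{12cm}
{\bf Algorithm 3} - {\sc Speculative quantile estimate}.\\
Initialize a single phase with $S=\F$ and $D=2$. Repeat $I$ times:
\begin{enumerate}
\item For the current weights take $q,\phi_i,\lambda$ as in \eqref{equant}. Split the functions $T_i=(\phi_i-\lambda)/2$ into $\lceil n/k\rceil$ groups of size at most $k$.
\item For each group in turn, run steps 1, 3 and 4 of a round on its functions until a round is accepted ($S$ does not change). For each $T_i$ in the group, put $a_i=(p-q)\cdot T_i$, with the $p$ of the accepted round. On an abort, output $c$.
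\item Pass the gains $a_1,\dots,a_n$ to the multiplicative weights rule.
\end{enumerate}
Output the average $\bar q$ of the $I$ densities $q$.
\end{minipage}}
\end{center}

\begin{thm}\label{timp}
Algorithm 3 uses $\tO(\sqrt n/\eps^2)$ inner products of precision $\eps/(18B)$. There is a set $\T$ of functions $\Omega\to[-1,1]$ with $\ln|\T|=\tO(\sqrt n/\eps^2)$, determined by $\F$, the parameters and the signs, such that with probability at least $1-\delta$ the output is within $L_1$-distance
$$2\,\dd+\Delta(\T)+O(\eps)$$
of $g$.
\end{thm}

\begin{proof}
There are at most $N$ rounds and $U+1$ updates. The state, including the weights, is again determined by the signs and the outcomes. Let $\T$ consist of the functions $z/(\Lambda+1)$ and $2\one_KT_i+\lambda$ over all reachable states. The latter function equals $\phi_i$ on $K$ and $\lambda$ elsewhere, so its values lie in $[-1,1]$. The bounds on the number of queries and on $|\T|$ follow as before.

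Let $R=\dd+\Delta(\T)$. If $R>2$ there is nothing to prove, so let $R\le D=2$. The proofs of Lemmas~\ref{lcheck} and~\ref{lpot} apply to any $[-1,1]$-valued functions chosen before the signs of the round, and need only $\diam S\le D\le 2$. Hence there is no abort, \eqref{efilter} holds, and we may assume the event of Lemma~\ref{lcheck}. Here $\alpha=5\eps/12$.

Fix an iteration. Let $p_i,K_i$ be the values of $p,K$ when $T_i$ is accepted, and let $*$ be the index of $f^*$. Constants have inner product zero with $f^*-q$ and with $f^*-h$. Therefore
\begin{align*}
\|f^*-q\|_1-2a_*&=2(f^*-p_*)\cdot T_*\\
&=(f^*-h)\cdot(2\one_{K_*}T_*+\lambda)+2(h-p_*)\cdot(\one_{K_*}T_*)+2(f^*-c)\cdot(\one_{\Omega\setminus K_*}T_*)\\
&\le R+2\alpha+\eps/6=R+\eps.
\end{align*}
It remains to show that the average of $a_*$ is at most $O(\eps)$. Since $p_i=c$ outside $K_i$,
$$a_i\le(c-q)\cdot T_i+(h-c)\cdot(\one_{K_i}T_i)+\alpha.$$
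As $\sum_iw_iT_i\equiv0$, we get $\sum_iw_ia_i\le(h-c)\cdot X+\alpha$, where $X=\sum_iw_i\one_{K_i}T_i$. The function $X$ is bounded by $1$ and vanishes except at points that leave $K$ during this iteration. A point leaves $K$ at most once, so the terms $(h-c)\cdot X$ sum to at most $\|h-c\|_1\le2$ over all iterations. By the regret bound, the average of $a_*$ is at most $2/I+\alpha+O(\eps)=O(\eps)$. Convexity gives $\|f^*-\bar q\|_1\le R+O(\eps)$, and the triangle inequality finishes the proof.
\end{proof}

\section{Lower bound examples}\label{slow}

All our examples use one family. Let $n\ge10$, $0<\tau\le\eps\le1/8$, $C\ge1$ and $\rho=4\eps$. Let $u$ be the uniform distribution on $\Omega=\{-1,1\}^n$, and let
$$f_i(x)=(1+\rho x_i)u(x),\qquad i=1,\dots,n.$$
Distinct members are at distance $\rho$. Call an algorithm \emph{accurate} if, for every $g$ and every admissible way of answering, its output $q$ satisfies $\|q-g\|_1\le C\,\dd+\eps$ with probability at least $2/3$. We do not require $q\in\F$. Let $Q$ be the largest number of queries it makes.

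Put $\eta=\eps/(4(C+1))$. If $\|g-f_i\|_1\le2\eta$, then a successful output is within $3\eps/2<\rho/2$ of $f_i$, and so it identifies $i$.

We use two standard facts. The first is the level-one inequality: for nonempty $A\subseteq\Omega$,
\begin{equation}\label{elevel}
\sum_i\E_u[x_i\mid A]^2\le2\ln(1/u(A)).
\end{equation}
Indeed, for $m=\E_u[x\mid A]$ we have $e^{|m|^2}\le\E_u[e^{\langle m,x\rangle}\mid A]\le e^{|m|^2/2}/u(A)$. For the second, let $P_0,\dots,P_n$ be laws of an observation, and suppose that some rule returns $i$ under $P_i$ with probability at least $3/5$, on average over $i\in\{1,\dots,n\}$. Then the average total variation distance between $P_0$ and $P_i$ is at least $3/5-1/n\ge1/2$, and Pinsker's inequality gives
\begin{equation}\label{epinsker}
\sum_{i=1}^n\KL(P_0\|P_i)\ge n/2.
\end{equation}
Finally, fix a grid of at most $3/\tau$ points that comes within $\tau/2$ of every point of $[-1,1]$. To \emph{round} a number is to replace it by a nearest grid point.

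\begin{thm}\label{tlow}
Even when $h=g$, every accurate randomized algorithm has
$$Q=\Omega\left(\frac{\sqrt n}{C\log^{7/2}(n/\tau)}+\frac{n\tau^2}{\eps^2\log n}\right).$$
\end{thm}

This matches Corollary~\ref{cor}(c). The second term is the familiar statistical query bound for orthogonal alternatives~\cite{BFJ94,S09}. The first is new, and it arises only because $g$ need not be in $\F$. For $h=g\in\F$, just $O(\log n)$ queries $n^{-2}\sum_{i<j}\sigma_{ij}T_{ij}$ of precision $\eps/(2n^2)$ suffice, since each separates a given pair at distance more than $\eps$ with probability at least $1/2$.

We hide $i$ by adding random atoms with random masses to $f_i$. A query supported on a small set could miss all atoms of any one size, so we use logarithmically many sizes. We may assume that the algorithm makes exactly $Q$ queries on every sequence of answers, with $1\le Q\le n$. Put
$$v=\frac{\tau}{\sqrt{8\ln(200n)}},\quad J=\lceil\log_2(n/v)\rceil,\quad\zeta=2^{-J},\quad M=80QJ,\quad M_\ell=2^\ell M.$$
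Note that $J=O(\log(n/\tau))$. For $1\le\ell\le J$ and $1\le j\le M_\ell$, draw independent points $a_{\ell j}$ from $u$. For a function $T$ let $T^\circ(x)=(T(x)-T(-x))/2$, and define two seminorms by
$$b(T)^2=\sum_{i=1}^n\big(u\cdot(x_iT)\big)^2,\qquad\|T\|_a^2=\sum_{\ell=1}^JM_\ell^{-2}\sum_{j=1}^{M_\ell}T^\circ(a_{\ell j})^2.$$
Both depend only on $T^\circ$. Moreover $b(T)\le\|T\|_\infty$ by Bessel's inequality, and $\sqrt M\|T\|_a\le\|T\|_\infty$. The first seminorm measures what a query reveals about $i$, and the second measures the noise that the atoms add to it.

\begin{lem}\label{lmask}
Fix $T_1,\dots,T_Q:\Omega\to[-1,1]$ and write $T_\lambda=\sum_t\lambda_tT_t$. With probability at least $1-(3/\zeta)^Qe^{-M/8}$ over the points, all unit vectors $\lambda\in\mathbb R^Q$ satisfy
\begin{equation}\label{emask}
b(T_\lambda)\le13J^{3/2}\sqrt M\,(\zeta+\|T_\lambda\|_a).
\end{equation}
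\end{lem}

We deduce the theorem first and prove the lemma afterwards.

\begin{proof}[Proof of Theorem~\ref{tlow}]
Let $\kappa^{-2}=2\ln(200\cdot2^{J+1}M)=O(J)$, and let $w_{\ell j}$ be independent $N(0,\kappa^2)$ variables. Write $\mathbf e_a$ for the unit mass at $a$, and $f_0=u$. For $i=0,\dots,n$ define
$$g_i=(1-\eta)f_i+\frac\eta J\sum_{\ell=1}^J\frac1{M_\ell}\sum_{j=1}^{M_\ell}\left(\frac{1+w_{\ell j}}2\,\mathbf e_{a_{\ell j}}+\frac{1-w_{\ell j}}2\,\mathbf e_{-a_{\ell j}}\right).$$
In experiment $i$, the query $T_t$ is answered by rounding $y_t=g_i\cdot T_t+\xi_t$, where the $\xi_t$ are independent $N(0,v^2)$ variables. By the Gaussian tail bound, with probability at least $0.98$ all $|w_{\ell j}|\le1$ and all $|\xi_t|\le\tau/2$. In that case $g_i$ is a distribution within $2\eta$ of $f_i$, and all answers have precision $\tau$. So for $i\ge1$ the algorithm identifies $i$ with probability at least $2/3-0.02$.

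With its coins fixed, the algorithm has at most $(3/\tau)^Q\le(3/\zeta)^Q$ possible query sequences. By Lemma~\ref{lmask}, inequality \eqref{emask} holds for all of them, except with probability $(3/\zeta)^{2Q}e^{-10QJ}<0.01$. We can therefore fix the coins and the points so that \eqref{emask} holds for every query sequence and the average success probability is at least $3/5$. Let $P_i$ be the resulting law of $y=(y_1,\dots,y_Q)$.

A value of $y$ determines the queries $T_1,\dots,T_Q$. With them it determines the vectors $b_i=(u\cdot(x_iT_t))_{t\le Q}$, and the positive definite matrix $\Sigma$ given by
$$\lambda^\top\Sigma\lambda=v^2|\lambda|^2+(\eta\kappa/J)^2\|T_\lambda\|_a^2.$$
If these queries were fixed in advance, $y$ would be Gaussian with covariance $\Sigma$, and passing from experiment $0$ to experiment $i$ would shift its mean by $(1-\eta)\rho b_i$. The joint density of $(w,y_1,\dots,y_t)$ at any point is the same as if the queries selected by $y_1,\dots,y_{t-1}$ had been fixed in advance. The same is then true of the conditional law of $y_t$ given $y_1,\dots,y_{t-1}$.

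Write $\Sigma=HH^\top$ with $H$ lower triangular. This conditional law is normal with variance $H_{tt}^2$, and its means under $P_i$ and $P_0$ differ by $(1-\eta)\rho H_{tt}(H^{-1}b_i)_t$. The chain rule gives
$$\KL(P_0\|P_i)=\tfrac12(1-\eta)^2\rho^2\,\E_{P_0}\big[b_i^\top\Sigma^{-1}b_i\big].$$
With $G=\sum_ib_ib_i^\top$, inequality \eqref{epinsker} now yields
\begin{equation}\label{etrace}
n\le\rho^2\,\E_{P_0}\tr(\Sigma^{-1}G).
\end{equation}

We bound the trace in two ways. First, $\lambda^\top G\lambda=b(T_\lambda)^2$. Since $\zeta\le v$ and $\eta\kappa\le J$, inequality \eqref{emask} gives $G\preceq338J^5M(\eta\kappa)^{-2}\Sigma$. The trace is thus $O(Q^2J^7/\eta^2)$. As $\rho/\eta=16(C+1)$, \eqref{etrace} gives the first term of the theorem. Second, $\Sigma$ has no eigenvalue below $v^2$, and $\tr G=\sum_tb(T_t)^2\le Q$. The trace is thus at most $Q/v^2$, which gives the second term.
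\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmask}]
We first show that a fixed odd function $\phi:\Omega\to[-1,1]$ satisfies
\begin{equation}\label{eone}
b(\phi)\le6J^{3/2}\big(\zeta+\sqrt M\|\phi\|_a\big)
\end{equation}
with probability at least $1-e^{-M/8}$. For $t\in(0,1]$ let $\pi(t)=u\{\phi\ge t\}\le1/2$. Let $A$ be the maximum of $t\pi(t)$ over those $t$ with $\pi(t)\ge\zeta$, and let $A=0$ if there are none. Since $\phi$ is odd, $u\cdot(x_i\phi)=2\int_0^1u\cdot(x_i\one_{\phi\ge t})\,dt$. By \eqref{elevel},
$$b(\phi)\le2\int_0^1\pi(t)\sqrt{2\ln(1/\pi(t))}\,dt.$$
The range $t\le\zeta$ contributes at most $\zeta$ to the integral, and the range where $\pi(t)<\zeta$ contributes at most $\zeta\sqrt{2J}$. Elsewhere the integrand is at most $\sqrt{2J}A/t$, which contributes at most $\sqrt{2J}AJ$. Hence $b(\phi)\le6\sqrt J\zeta+3J^{3/2}A$.

If $A=0$ this proves \eqref{eone}. Otherwise take $t$ attaining $A$, and take $\ell\in\{1,\dots,J\}$ with $M\le M_\ell\pi(t)\le2M$. By the Chernoff bound, with probability at least $1-e^{-M/8}$, at least $M_\ell\pi(t)/2$ of the points $a_{\ell j}$ satisfy $\phi\ge t$. Then
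$$\|\phi\|_a^2\ge\frac{t^2\pi(t)}{2M_\ell}\ge\frac{A^2}{4M},$$
and \eqref{eone} follows.

Now apply \eqref{eone} to $\phi_\lambda=T_\lambda^\circ/\sqrt Q$ for all $\lambda$ in a $\zeta$-net of the unit sphere of size at most $(3/\zeta)^Q$. Moving $\lambda$ by $\zeta$ changes $\phi_\lambda$ by at most $\zeta$ at each point, so it changes each of $b(\phi_\lambda)$ and $\sqrt M\|\phi_\lambda\|_a$ by at most $\zeta$. Thus $b(\phi_\lambda)\le13J^{3/2}(\zeta+\sqrt M\|\phi_\lambda\|_a)$ for every unit $\lambda$. Multiplying by $\sqrt Q$ and using $Q\le M$ gives \eqref{emask}.
\end{proof}

Our last result accounts for the three ways in which Algorithm 2 asks for more than Algorithm 1. Part (a) shows that Corollary~\ref{cor}(b) is tight, up to logarithmic factors, for $s\le\sqrt n/\eps^2$. It is a form of the known communication bound for finding a biased coordinate~\cite{S14,BGM16}, and we include a short proof.

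\begin{thm}\label{tneed}
Consider an accurate algorithm.
\begin{itemize}
\item[(a)] If $h$ comes from $s$ independent samples, then $Q\ge n/(64s\eps^2\ln(3/\tau))$.
\item[(b)] If $h=g$ and the algorithm is deterministic, then $Q=\Omega(n/(C^2\ln(3/\tau)))$.
\item[(c)] If $h=g$ and all queries belong to $\T_\F$, then $Q\ge n/3-1/2$.
\end{itemize}
\end{thm}

\begin{proof}
In (a) and (b) we answer a query $T$ by $h\cdot\hat T$, where $\hat T$ is $T$ rounded pointwise.

(a) Record the value of every $\hat T$ on every sample. There are at most $(3/\tau)^{Qs}$ possible records. Let $P_i$ be the law of the record when $g=f_i$, where $f_0=u$, and fix the coins so that \eqref{epinsker} holds. The samples that produce a given record form a product set $A_1\times\dots\times A_s$. Its likelihood ratio $P_i/P_0$ is $\prod_j(1+\rho m_{ji})$, where $m_{ji}=\E_u[x_i\mid A_j]$. Under $P_0$, $m_{ji}$ is the conditional mean of coordinate $i$ of sample $j$, so it has expectation $0$. Using $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$, and then \eqref{elevel}, we get
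$$\frac n2\le\sum_i\KL(P_0\|P_i)\le\rho^2\,\E_{P_0}\sum_{j,i}m_{ji}^2\le2\rho^2\,\E_{P_0}\ln\frac1{\prod_ju(A_j)}.$$
The last expectation is the entropy of the record, which is at most $Qs\ln(3/\tau)$.

(b) Run the algorithm on $u$. The rounded queries divide $\Omega$ into at most $(3/\tau)^Q$ cells on which they are all constant. Let $m_i(x)$ be the mean of $x_i$ over the cell of $x$. Then $g_i=(1+\rho(x_i-m_i))u$ is a distribution that gives each cell the same mass as $u$. So all the $g_i$ produce the same output, and at most one of them is within $2\eta$ of its $f_i$. By \eqref{elevel},
$$4\eta^2(n-1)\le\sum_i\|g_i-f_i\|_1^2\le\rho^2\sum_iu\cdot m_i^2\le2\rho^2Q\ln(3/\tau).$$

(c) Here $T_{ij}=(x_i-x_j)/2$, so $f_\ell\cdot T_{ij}=0$ unless $\ell\in\{i,j\}$. Give exact answers. For fixed coins, the run in which all answers are zero involves at most $2Q$ indices, and $g=f_\ell$ produces this run for every other $\ell$. A uniformly random $\ell$ is thus identified with probability at most $(2Q+1)/n$.
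\end{proof}

For factors exactly $3$ and $2$, our upper and lower bounds agree in $n$ but not in $\eps$.

\begin{que}
Do $\tO(\sqrt n)$ inner products, with no polynomial dependence on $1/\eps$, suffice for error $3\,\dd+\eps$ inside $\F$, or for error $2\,\dd+\eps$ outside $\F$?
\end{que}

\end{document}
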